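# A Short Proof of a Corrected MSE Approximation for Local Polynomial Small Area Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean squared error (MSE) of the local polynomial small area predictor of Mukhopadhyay and Maiti (2006) is studied. Their main theorem is shown to be false as printed. The predictor can have infinite MSE, the stated approximation can fall below the MSE of the best predictor, and one variance constant is wrong. A corrected theorem is proved for the predictor whose estimated shrinkage denominator is bounded away from zero. It holds for normal errors, at an interior point of positive design density, under the original smoothness, moment and bandwidth conditions. The kernel is taken to be bounded, compactly supported and positive at zero. The remainder is at most of the order originally claimed. The proof uses two operations on the error of the target area: setting it to zero and changing its sign.

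Keywords: Fay–Herriot model, Mean squared prediction error, Variance function estimation.

## 1 Introduction

An area level predictor shrinks the direct survey estimate of a small area mean towards a regression fit. Its MSE is that of the best predictor plus the cost of estimating the regression and the between area variance. For linear models this cost was approximated by Kackar and Harville (1984), Prasad and Rao (1990) and Das et al. (2004). Mukhopadhyay and Maiti (2004) used a kernel estimator of the mean. Ignatiadis and Wager (2019) bounded the cost for general regression estimators, using sample splitting and a constant between area variance. Mukhopadhyay and Maiti (2006), referred to below as MM, estimate both a mean function and a variance function by local polynomials. Their main result, Theorem 4.1, states that

$$\mathrm{MSE}=g_1+g_2+g_3+g_4+O_P(a),\qquad a=\max\{(nh_2)^{-3/2},\,h_2^{2p_2+2}\},$$

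where $h_2$ and $p_2$ are the bandwidth and the degree of the variance smoother. It also gives asymptotic expressions for $g_2$, $g_3$ and $g_4$.

That statement is false, so what we prove is a corrected version. There are three corrections.

1. The denominator of the estimated shrinkage factor is bounded below, for example by truncating the variance estimate at zero when the true variance is positive.
2. The term $g_4$ is replaced by a smaller term, which can be absorbed in $O_P(a)$.
3. The variance constant in the asymptotic expression for $g_3$ is changed.

The terms $g_1,g_2,g_3$, the remainder $O_P(a)$ and the range of bandwidths are retained. We also add a usual condition on the kernel, which MM leave unrestricted.

Section 2 gives the model and the assumptions. Section 3 gives an exact decomposition of the MSE and the required bounds on the smoothers. No result of MM is used. Apart from elementary probability, we use only Bernstein's inequality and the equivalence of moments of quadratic polynomials in normal variables.

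Section 4 proves the approximation. Setting one error to zero factorizes the squared term of the decomposition, and changing the sign of that error controls the cross term. We therefore need neither the exact covariance matrix of the variance estimator (MM, Theorem 3.3) nor the product moment formulas of the linear theory (Das et al., 2004, Lemma 3.1). MM print no proofs and we have not seen one elsewhere, so this comparison is with the route they outline. A single example then shows that each correction is needed. Section 5 is a summary.

## 2 Framework for the Local Polynomial Predictor

Fix an area $i$ with covariate $X_i=x_0$. The other covariates are independent with density $f$. Given $\mathbf X=(X_1,\dots,X_n)$,

$$y_j=\theta_j+e_j,\qquad \theta_j=m_j+u_j,\qquad u_j\sim N(0,v_j),\qquad e_j\sim N(0,D_j), \tag{1}$$

where $m_j=m(X_j)$, $v_j=v(X_j)$ and all the errors are independent. The design variances $D_1,D_2,\dots$ are known constants, with $D_i>0$. Put

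$$\varepsilon_j=u_j+e_j,\qquad \tau_j=v_j+D_j,\qquad \gamma_i=v_i/\tau_i .$$

Throughout, $E$, Var, Bias, MSE and the norms $\|\cdot\|_q$ are conditional on $\mathbf X$. The symbols $\mathbb E$, $O_P$ and $o_P$ refer to the distribution of $\mathbf X$.

Consider the local polynomial fit at $X_j$ with kernel $K$, degree $p$ and bandwidth $h$. Let $t_k=(X_k-X_j)/h$ and $\mathbf z(t)=(1,t,\dots,t^p)^T$. The fitted value is $\sum_kW_ky_k$, where

$$W_k=\frac{K(t_k)}{nh}\,\mathbf e_1^T\hat S^{-1}\mathbf z(t_k),\qquad \hat S=\frac1{nh}\sum_kK(t_k)\mathbf z(t_k)\mathbf z(t_k)^T, \tag{2}$$

provided $\hat S$ is invertible. Here $\mathbf e_1$ is the first unit vector.

Let $P_{jk}$ be the weights at $X_j$ for $(p_1,h_1)$, and let $w_k$ be the weights at $X_i$ for $(p_2,h_2)$. The estimators of MM are

$$\hat m_j=\sum_kP_{jk}y_k,\qquad \hat v_i=\alpha^{-1}\sum_jw_j(r_j^2-\Delta_{2j}), \tag{3}$$

where $r_j=y_j-\hat m_j$, $\alpha=1+\sum_jw_j\Delta_{1j}$ and

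$$\Delta_{1j}=\sum_kP_{jk}^2-2P_{jj},\qquad \Delta_{2j}=D_j+\sum_kP_{jk}^2D_k-2P_{jj}D_j. \tag{4}$$

Write $d_j=\hat m_j-m_j$ and $b_j=Ed_j$. Then $d_j=b_j+\sum_kP_{jk}\varepsilon_k$ and $r_j=\varepsilon_j-d_j$.

Fix a constant $\ell$ with $0<\ell<\tau_i$. The predictor is

$$\hat\theta_i=\hat m_i+\hat\gamma_ir_i,\qquad \hat\gamma_i=1-\frac{D_i}{\max(\hat v_i+D_i,\ \ell)}. \tag{5}$$

Besides the rate $a$ of Section 1, we use

$$\beta=\max\{h_1^{2p_1+2},(nh_1)^{-1}\},\qquad c=\max\{h_2^{2p_2+2},(nh_2)^{-1}\},\qquad \rho=\beta+c. \tag{6}$$

MM denote $a,\beta,c$ by $a_{nh},b_{nh},c_{nh}$. The following conditions are assumed throughout.

(C1) $f(x_0)>0$, and $f$, $m^{(p_1+1)}$ and $v^{(p_2+1)}$ are continuous on a neighborhood of $x_0$.

(C2) $n^{-1}\sum_jD_j^4=O(1)$.

(C3) $h_l\to0$ and $nh_l\to\infty$ for $l=1,2$, and $\beta=o(h_2^{p_2+1})$.

(C4) $K$ is a bounded probability density that vanishes outside $[-1,1]$, and $K(0)>0$.

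Note that (C3) gives $\rho=o(\sqrt c)$.

**Remark 1.** Conditions (C1)–(C3) follow from normality and (A1)–(A12) of MM, with the inequalities in (A2) and (A3) read as strict. In particular (C2) is their (A11), because $Ee_j^4=3D_j^2$. Condition (C4) is the added one. It makes local assumptions on $m$ and $v$ sufficient. Kernels with unbounded support are not treated.

**Remark 2.** MM use $\hat v_i+D_i$ in (5) without the lower bound. The choice $\ell=D_i/2$ is always allowed. If $v_i>0$ one may take $\ell=D_i$, which is the truncation of $\hat v_i$ at zero used by Prasad and Rao (1990).

**Remark 3.** The fitted value at $X_j$ is the $j$th coordinate of an orthogonal projection for the inner product $\sum_kK(t_k)y_ky_k'$. Since $K(0)>0$, it is well defined even when $\hat S$ is singular. In all cases the weights reproduce polynomials of degree at most $p$ and vanish for $|t_k|>1$. Projecting the $k$th unit vector gives

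$$K(0)W_k^2\le K(t_k). \tag{7}$$

## 3 Theory for the Local Polynomial Estimators

### 3.1 Exact Decomposition of the MSE

Let $\theta_i^*=m_i+\gamma_i\varepsilon_i$ and $\delta=\hat\gamma_i-\gamma_i$. As in MM, put

$$g_1=v_iD_i/\tau_i,\qquad g_2=(1-\gamma_i)^2\,\mathrm{MSE}(\hat m_i).$$

We begin with the usual orthogonal decomposition about the best predictor.

**Proposition 3.1** *Every predictor of $\theta_i$ based on $(\mathbf y,\mathbf X)$ has MSE at least $g_1$. Moreover*

$$E(\hat\theta_i-\theta_i)^2=g_1+g_2+E[\delta^2r_i^2]+2(1-\gamma_i)E[\delta r_id_i]. \tag{8}$$

*Proof.* Given $(\mathbf y,\mathbf X)$, the law of $\theta_i$ is $N(\theta_i^*,g_1)$. So any predictor $T$ has MSE equal to $g_1+E(T-\theta_i^*)^2$. Now square the identity $\hat\theta_i-\theta_i^*=(1-\gamma_i)d_i+\delta r_i$. ∎

### 3.2 Asymptotics for the Smoother Weights

For $l=1,2$, let $\mathbf z$ have degree $p_l$, and put $S_l=\int\mathbf z\mathbf z^TK$ and $S_l^*=\int\mathbf z\mathbf z^TK^2$. With $F_1=m$ and $F_2=v$, define

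$$B_l=\frac{F_l^{(p_l+1)}(x_0)}{(p_l+1)!}\,\mathbf e_1^TS_l^{-1}\!\int t^{p_l+1}\mathbf z(t)K(t)\,dt,\qquad V_l=\frac{\mathbf e_1^TS_l^{-1}S_l^*S_l^{-1}\mathbf e_1}{f(x_0)} .$$

Also put $M_s=n^{-1}\sum_k(v_i+D_k)^s$. The first lemma is the standard local polynomial calculation (Fan and Gijbels, 1996), with unequal $D_k$.

**Lemma 3.2** *Let $W_k=P_{ik}$ if $l=1$ and $W_k=w_k$ if $l=2$. Then $\max_k|W_k|=O_P\{(nh_l)^{-1}\}$, and for $s=1,2$,*

$$\sum_kW_kF_l(X_k)-F_l(x_0)=\{B_l+o_P(1)\}h_l^{p_l+1},\qquad \sum_kW_k^2\tau_k^s=\frac{V_lM_s+o_P(1)}{nh_l}. \tag{9}$$

*Proof.* Drop the index $l$. If $\psi$ is bounded and vanishes outside $[-1,1]$, then for $s=0,1,2$,

$$\frac1{nh}\sum_k\psi(t_k)\tau_k^s=f(x_0)M_s\int\psi+o_P(1). \tag{10}$$

Indeed, the term $k=i$ is $O(1/nh)$. The remaining sum has mean $f(x_0)M_s\int\psi+o(1)$ by continuity of $f$ and $v$. Its variance is at most $C(nh)^{-2}h\sum_k(1+D_k)^4$, which tends to zero.

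Hence $\hat S\to f(x_0)S$ in probability, and $S$ is positive definite. By (2) and (10), $\max_k|W_k|=O_P(1/nh)$ and $\sum_k|W_k|=O_P(1)$.

Uniformly for $|t_k|\le1$, the value $F(X_k)$ differs from the Taylor polynomial of degree $p$ at $x_0$ by

$$h^{p+1}\{F^{(p+1)}(x_0)t_k^{p+1}/(p+1)!+o(1)\}.$$

The weights reproduce the polynomial. The two formulas in (9) now follow from (2) and (10), applied to the entries of $t^{p+1}\mathbf zK$ and of $\mathbf z\mathbf z^TK^2$ respectively. ∎

The estimator $\hat v_i$ also involves the fits at neighboring areas. It is enough to control these on average. Put

$$\pi_j=\max_k|P_{jk}|,\qquad \sigma_j=b_j^2+\sum_kP_{jk}^2(1+\tau_k)^2,\qquad \omega_j=|w_j|(1+\tau_j),$$

and note that $Ed_j^2\le\sigma_j$.

**Lemma 3.3** *We have*

$$\pi_i+\sigma_i=O_P(\beta),\qquad \sum_j\omega_j(\pi_j+\sigma_j)=O_P(\beta),\qquad \sum_j\omega_j\pi_j^2=O_P(\beta^2). \tag{11}$$

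*Proof.* Let $J=\{j:|X_j-x_0|\le h_2\}$ and $N=nh_1$. Condition on $X_j$, with $j\in J$, and let $\mathbb E_j$ denote expectation over the other covariates. For large $n$, all constants below are uniform in $j$ and $X_j$.

For the fit of the mean at $X_j$, continuity of $f$ gives $\mathbb E_j\hat S\to f(x_0)S_1$ uniformly. Each entry of $N\hat S$ is a sum of independent bounded terms with total variance $O(N)$. By Bernstein's inequality, for fixed $\eta>0$ such a sum deviates from its mean by more than $\eta N$ with probability at most $2e^{-N/C_\eta}$. So $\|\hat S^{-1}\|\le C$, and hence $\pi_j\le C/N$, outside an event of probability at most $Ce^{-N/C}$. On that event $\pi_j\le C$ by (7). Therefore

$$\mathbb E_j\pi_j^4\le CN^{-4}.$$

Let $\nu$ be the number of $k$ with $|X_k-X_j|\le h_1$, and let $T$ be the sum of $(1+D_k)^2$ over those $k$. Taylor's theorem and polynomial reproduction give $|b_j|\le C\pi_j\nu h_1^{p_1+1}$. Thus

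$$\sigma_j\le C\pi_j^2(\nu^2h_1^{2p_1+2}+T).$$

Apart from the indices $i$ and $j$, the count $\nu$ is binomial with mean $O(N)$, so $\mathbb E_j\nu^4\le CN^4$. By (C2), $T$ has mean at most $(1+D_j)^2+CN$ and variance at most $CN$. The Cauchy–Schwarz inequality now gives $\mathbb E_j\sigma_j\le C\beta(1+D_j)^2$. Hence

$$U_j=(\pi_j+\sigma_j)/\beta+\pi_j^2/\beta^2\quad\text{satisfies}\quad \mathbb E_jU_j\le C(1+D_j)^2.$$

Taking $j=i$ proves the first claim. Each $j\ne i$ belongs to $J$ with probability at most $Ch_2$, so

$$\mathbb E\sum_{j\in J}(1+\tau_j)U_j\le C+Ch_2\sum_j(1+D_j)^3=O(nh_2).$$

The weights $w_j$ vanish outside $J$, and $\max_j|w_j|=O_P(1/nh_2)$. Markov's inequality gives $\sum_j\omega_jU_j=O_P(1)$, which proves the other two claims. ∎

### 3.3 Asymptotics for the Variance Estimator

Write $Y=\mathcal O(t)$ if $\|Y\|_q=O_P(t)$ for every fixed $q<\infty$. By Hölder's inequality, $\mathcal O(s)\,\mathcal O(t)=\mathcal O(st)$.

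If $Y$ is a polynomial of degree at most two in jointly normal variables, then $\|Y\|_q\le C_q\|Y\|_2$, where $C_q$ depends only on $q$ (Janson, 1997, Theorem 5.10). For such $Y$ it therefore suffices to bound the second moment. For example, $d_i=\mathcal O(\sqrt\beta)$ by (11). We also use the elementary bound

$$\mathrm{Var}\Big(\sum_jA_j\varepsilon_j+\sum_{j,k}A_{jk}\varepsilon_j\varepsilon_k\Big)\le\sum_jA_j^2\tau_j+2\sum_{j,k}A_{jk}^2\tau_j\tau_k. \tag{12}$$

Put

$$Z=\hat v_i-v_i,\qquad \mu=\sum_jw_jv_j-v_i,\qquad Q=\sum_jw_j(\varepsilon_j^2-\tau_j).$$

A superscript $0$ means that a quantity is evaluated with $\varepsilon_i$ set to zero. Note that $E(d_j^0)^2\le\sigma_j$.

The first part of the next lemma says that smoothing squared residuals is nearly the same as smoothing squared errors. That idea is taken from Ruppert et al. (1997); see also Fan and Yao (1998). The second part measures the influence of area $i$.

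**Lemma 3.4** *We have*

$$EZ=\mu+O_P(\beta),\qquad Z=EZ+Q+\mathcal O(\rho),\qquad Z=\mathcal O(\sqrt c). \tag{13}$$

*Moreover $Z=Z^0+L\varepsilon_i+R\varepsilon_i^2$, where $Z^0$, $L$ and $R$ do not involve $\varepsilon_i$, and*

$$L=\mathcal O(\rho^{3/2}),\qquad Z-Z^0=\mathcal O(c+\rho^{3/2}). \tag{14}$$

*Proof.* We use (11) and $\max_j|w_j|=O_P(c)$ repeatedly. By (4),

$$|\Delta_{1j}|+|\Delta_{2j}-D_j|\le\sigma_j+2(1+\tau_j)\pi_j. \tag{15}$$

So $\alpha=1+O_P(\beta)$, and we may restrict attention to designs with $\alpha\ge1/2$. Substituting $r_j=\varepsilon_j-d_j$ in (3) gives

$$\alpha\hat v_i=v_i+\mu+Q-2\sum_jw_j\varepsilon_jd_j+\sum_jw_jd_j^2-\sum_jw_j(\Delta_{2j}-D_j).$$

The last two sums are $\mathcal O(\beta)$, by $\|d_j^2\|_q\le C_q\sigma_j$ and (15). The first sum has mean $\sum_jw_jP_{jj}\tau_j=O_P(\beta)$. By (12), its variance is at most $2\sum_jw_j^2\tau_j\sigma_j=O_P(c\beta)$. That sum is therefore $\mathcal O(\rho)$. Finally $EQ=0$, and (9) gives $\mu=O_P(\sqrt c)$ and $EQ^2=2\sum_jw_j^2\tau_j^2=O_P(c)$. Dividing by $\alpha$ proves (13).

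Next write $r_j=r_j^0+\xi_j\varepsilon_i$, where $\xi_j=1\{j=i\}-P_{ji}$. Expanding the squares in (3) gives

$$\alpha R=\sum_jw_j\xi_j^2=O_P(c+\beta^2),$$

$$\frac{\alpha L}2=\sum_jw_j\xi_jr_j^0=-w_i\xi_id_i^0-\sum_{j\ne i}w_jP_{ji}\varepsilon_j+\sum_{j\ne i}w_jP_{ji}d_j^0.$$

The $L^2$ norms of the three terms on the right are at most

$$|w_i\xi_i|\sqrt{\sigma_i},\qquad \Big(\max_j|w_j|\sum_j\omega_j\pi_j^2\Big)^{1/2},\qquad \Big(\sum_j\omega_j\pi_j^2\Big)^{1/2}\Big(\sum_j\omega_j\sigma_j\Big)^{1/2}.$$

These are $O_P(c\sqrt\beta)$, $O_P(\beta\sqrt c)$ and $O_P(\beta^{3/2})$. Each is $O_P(\rho^{3/2})$, and (14) follows. ∎

## 4 The Corrected Approximation of the MSE

Put $\Lambda=b_i^2+v_i(1+\Delta_{1i})+\Delta_{2i}$. The last two terms of MM are

$$g_3=\Lambda D_i^2\tau_i^{-4}\,\mathrm{MSE}(\hat v_i),\qquad g_4=\Lambda D_i^2\tau_i^{-3}\,\mathrm{Bias}(\hat v_i). \tag{16}$$

The correct fourth term has $2E[r_id_i]$ in place of $\Lambda$:

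$$g_4^*=2\{P_{ii}\tau_i-\mathrm{MSE}(\hat m_i)\}\,D_i^2\tau_i^{-3}\,\mathrm{Bias}(\hat v_i). \tag{17}$$

**Theorem 4.1** *Under model (1) and conditions (C1)–(C4), the predictor (5) satisfies*

$$E(\hat\theta_i-\theta_i)^2=g_1+g_2+g_3+g_4^*+O_P(c^{3/2}+\beta^2), \tag{18}$$

*and $g_4^*=O_P(\beta h_2^{p_2+1})$. In particular,*

$$E(\hat\theta_i-\theta_i)^2=g_1+g_2+g_3+O_P(a). \tag{19}$$

*Furthermore,*

$$g_2=\frac{D_i^2}{\tau_i^2}\Big\{B_1^2h_1^{2p_1+2}+\frac{V_1M_1}{nh_1}\Big\}+o_P(\beta), \tag{20}$$

$$g_3=\frac{D_i^2}{\tau_i^3}\Big\{B_2^2h_2^{2p_2+2}+\frac{2V_2M_2}{nh_2}\Big\}+o_P(c), \tag{21}$$

$$g_4=\frac{D_i^2}{\tau_i^2}B_2h_2^{p_2+1}+o_P(h_2^{p_2+1}). \tag{22}$$

*Proof.* Drop the subscript $i$ from $r,d,\tau,D$. Put $\lambda=D/\tau^2$ and $\zeta=c^{3/2}+\rho^2$, so that $\zeta=O(c^{3/2}+\beta^2)$. We have $\delta=\phi(Z)$, where

$$\phi(z)=\frac D\tau-\frac D{\max(\tau+z,\ \ell)}.$$

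This fixed function is Lipschitz on $\mathbb R$ and smooth near zero, with $\phi(0)=0$ and $\phi'(0)=\lambda$. Hence $|\phi(z)-\lambda z|\le Cz^2$ for all $z$, and (13) gives

$$\delta=\lambda Z+\mathcal O(c). \tag{23}$$

We evaluate the last two terms of (8).

*The squared term.* By (13), (14) and (23), both $\delta$ and $\lambda Z$ equal $\lambda Z^0+\mathcal O(c+\rho^{3/2})$, and all three quantities are $\mathcal O(\sqrt c)$. Since $\sqrt c\,(c+\rho^{3/2})\le\zeta$, both $\delta^2$ and $\lambda^2Z^2$ equal $\lambda^2(Z^0)^2+\mathcal O(\zeta)$.

Now $r=(1-P_{ii})\varepsilon_i-d^0$, and $\varepsilon_i$ is independent of $(Z^0,d^0)$. Therefore

$$E[(Z^0r)^2]=(1-P_{ii})^2\tau E[(Z^0)^2]+E[(Z^0d^0)^2]=\tau E[(Z^0)^2]+O_P(c\beta).$$

By (11) and (15), $\Lambda=\tau+O_P(\beta)$. It follows that

$$E[\delta^2r^2]=\lambda^2\tau E[Z^2]+O_P(\zeta)=g_3+O_P(\zeta). \tag{24}$$

*The cross term.* Write

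$$rd=\varepsilon_id^0+G,\qquad G=P_{ii}\varepsilon_i^2-d^2=\mathcal O(\beta).$$

The variable $\phi(Z^0+R\varepsilon_i^2)\,\varepsilon_id^0$ is odd in $\varepsilon_i$, so its mean is zero. Also $|\delta-\phi(Z^0+R\varepsilon_i^2)|\le C|L\varepsilon_i|$. By (14),

$$|E[\delta\varepsilon_id^0]|\le C\,E|L\varepsilon_i^2d^0|=O_P(\rho^2).$$

For the other part, (13) and (23) give $\delta=\lambda(EZ+Q)+\mathcal O(\rho)$. Thus

$$E[\delta G]=\lambda\,EZ\,EG+\lambda E[QG]+O_P(\rho^2).$$

Since $\mathrm{Cov}(\varepsilon_j^2,d^2)=2P_{ij}^2\tau_j^2$, (11) gives

$$E[QG]=2w_iP_{ii}\tau^2-2\sum_jw_jP_{ij}^2\tau_j^2=O_P(c\beta).$$

Finally $EG=P_{ii}\tau-\mathrm{MSE}(\hat m_i)$ and $(1-\gamma_i)\lambda=D^2/\tau^3$. Hence

$$2(1-\gamma_i)E[\delta rd]=g_4^*+O_P(\rho^2). \tag{25}$$

Equations (8), (24) and (25) prove (18).

*The asymptotic expressions.* We have $\mathrm{MSE}(\hat m_i)=b_i^2+\sum_kP_{ik}^2\tau_k$. By (13) and (C3),

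$$\mathrm{Bias}(\hat v_i)=\mu+o_P(h_2^{p_2+1}),\qquad \mathrm{MSE}(\hat v_i)=\mu^2+2\sum_jw_j^2\tau_j^2+o_P(c).$$

Substituting (9) gives (20)–(22), and with (11) it gives the bound on $g_4^*$. Lastly $c^{3/2}=O(a)$, while $\beta^2$ and $\beta h_2^{p_2+1}$ are $o(a)$ by (C3). This proves (19). ∎

**Remark 4.** Formulas (20) and (22) are equations (50) and (52) of MM, once their moment vector $\mathbf c_p$ is read as starting at $\mu_{p+1}$, as its dimension requires. Formula (21) is their (51), with $2M_2$ in place of their constant $\eta(x_0)+\bar\eta_\pi-2v(x_0)\bar\psi$.

**Remark 5.** The lower bound in (5) is rarely active. By (13) and Markov's inequality, the conditional probability that $\hat v_i+D_i<\ell$ is $O_P(c^k)$ for every fixed $k$.

### 4.1 Necessity of the Corrections

By (19), the four-term approximation printed in MM holds for the predictor (5) if and only if $g_4=O_P(a)$. When $B_2\ne0$, (22) shows that this is equivalent to $h_2^{p_2+1}=O\{(nh_2)^{-3/2}\}$. That condition fails for bandwidths that balance squared bias and variance.

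For a concrete case, let $f$ and $K$ both be the uniform density on $[-1,1]$, and take

$$\begin{gathered}x_0=0,\qquad m(x)=0,\qquad v(x)=2-x^2,\qquad D_i=1,\qquad D_j=2\ \ (j\ne i),\\ p_1=p_2=1,\qquad h_1=h_2=n^{-1/5}.\end{gathered} \tag{26}$$

Assumptions (A1)–(A12) of MM hold, as do (C1)–(C4). Here $a=\beta=c=n^{-4/5}$, $\tau_i=3$, $B_2=-1/3$, $V_2=1$ and $M_2\to16$.

**Proposition 4.2** *In example (26) the following statements hold.*

*(i) No predictor based on $(\mathbf y,\mathbf X)$ has MSE equal to $g_1+g_2+g_3+g_4+O_P(a)$.*

*(ii) Equation (51) of MM is false.*

*(iii) Without the lower bound in (5), the MSE is infinite with probability tending to one.*

*Proof.* (i) By (20)–(22), the stated expression equals $g_1-\{1/27+o_P(1)\}n^{-2/5}$. With probability tending to one this is less than $g_1$, which Proposition 3.1 excludes.

(ii) In the notation of MM, $\bar\psi$ and $\bar\kappa$ are the averages of $D_j$ and $Ee_j^4$. Thus $\eta(x_0)=8$, $\bar\eta_\pi=\bar\kappa-\bar\psi^2\to8$ and $2v(x_0)\bar\psi\to8$. Their constant tends to $8$, whereas $2M_2\to32$. The resulting difference from (21) is of exact order $c$.

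(iii) Regard $H(\mathbf y)=\hat v_i+D_i$ as an even quadratic polynomial in $\mathbf y$. The predictor without the lower bound is $y_i-D_ir_i/H$. Since $y_i-\theta_i$ is square integrable, it suffices to show that $E[r_i^2/H^2]=\infty$.

By (11), (15) and $\sum_jw_j=1$, we have $H(\mathbf 0)=1-\alpha^{-1}\sum_jw_j\Delta_{2j}\to-1$ in probability. Also $EH\to3$ and $P_{ii}\to0$ in probability. So with probability tending to one, $H$ takes both signs and $r_i$ is a nonzero linear form in $\mathbf y$. Fix such a design.

The sets $\{H<0\}$ and $\{H>0\}$ are open and symmetric about the origin, so both meet the half space $\{r_i>0\}$. Join a point of each by a segment in that half space. On all sufficiently small translates of the segment, $H$ has a zero, while $r_i$ and the normal density of $\mathbf y$ are bounded below by a positive constant. The reciprocal square of a polynomial in one variable is not integrable near a zero. Integrating first along the translates and then across them gives $E[r_i^2/H^2]=\infty$. ∎

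## 5 Summary

The MSE approximation in Theorem 4.1 of MM does not hold as printed. Under normality and (C1)–(C4), and with the shrinkage denominator bounded below, its first three terms already approximate the MSE to the order that MM claim. The cross term is the bias of the variance estimator times a factor of order $\beta$, up to the remainder in (18). The variance constant in $g_3$ is $2n^{-1}\sum_j\{v(x_0)+D_j\}^2$.

The proof uses average bounds on the smoother weights and the fact that the variance estimator is a quadratic in the error of the target area. It does not require bounded design variances, odd polynomial degrees or any further condition on the bandwidths.
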